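# A Convergent Series Expansion of Stochastic Assessment Functions for Independent Non-Gaussian Wind Power Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Expected costs of automatic generation control (AGC) systems are hard to evaluate without sampling when wind power is non-Gaussian. Chen, Lin, Liu and Song expanded these stochastic assessment functions (SAFs) into deterministic assessment functions (DAFs), and stated that the series converges to the SAF for all $C^2$ costs. We show that this statement is false, and we construct a different expansion into DAFs that does converge. The wind farms are independent scalar diffusions with confining drift, polynomially bounded coefficients and stretched-exponential or lighter tails. Their densities and coefficients need only be measurable. The plant is Lipschitz in its state and may be nonlinear. For costs of Hölder order $\nu\in(0,2]$ and a plant of order $\max(\nu,1)$, both with polynomial growth, the $n$th-order error on a fixed horizon is $O(n^{-\nu}\log^C n)$. No deterministic method that reads the costs at equally few wind levels has a better exponent.

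## I. Introduction

Stochastic AGC design requires the expected value of costs and constraints under wind power uncertainty. Scenario averages are expensive, which motivates deterministic formulas. In [1], wind power is modeled by Itô processes with prescribed stationary probability density functions (PDFs). Theorem 1 of [1] asserts that an SAF with $C^2$ costs equals the sum of its small-noise series, whose terms are integrals along a deterministic trajectory.

Related techniques fall into two groups. The first consists of expansions. Small-noise series are classically asymptotic [2]. Exact or convergent formulas are available for polynomial diffusions [3] and for certain holomorphic models and costs [4], and some small-time expansions are Borel summable [5]. The parametrix series converges for nondegenerate Hölder diffusion coefficients [6]. Polynomial chaos has also been applied to Itô models of power systems [7].

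The second group consists of Markov chain approximations, which go back to Stone [8]. Second-order accuracy in the mesh size is known under smoothness assumptions on the coefficients [9]. For measurable coefficients, the closest results are [10] and [11]. They allow more general scalar diffusions and path functionals than we do, and prove orders up to $1/4$ in the time step.

Two difficulties remain. 1) Practical wind models have kinks, jumps or degenerate endpoints, so derivatives along one trajectory do not determine the SAF. 2) The wind generator does not commute with the plant dynamics, so spectral acceleration does not apply directly. This paper makes three contributions.

1. We show that the series of [1] can diverge, and can converge to a wrong value. No summation method applied to its terms repairs it (Proposition 1).
2. For independent farms, under the growth, confinement and Hölder conditions of Assumptions 1 and 2, we give an expansion with error $O(n^{-\nu}\log^C n)$ on a fixed horizon (Theorem 1). It covers all four wind models of [1], as well as discontinuous PDFs, nonsmooth costs and nonlinear plants.
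3. The expansion reads the costs at no more than $2n+1$ wind levels per farm. Among deterministic methods with this property, the exponent $\nu$ is optimal for every admissible wind model (Theorem 2).

To our knowledge, no earlier expansion of an SAF attains this rate without regularity of the wind coefficients. Several of our tools are classical. The chain is of the type in [8], its hat functions are the coefficient-adapted elements of [12], and grids adapted to the speed measure appear in [11]. The Chebyshev weights follow Carne [13] and Druskin and Knizhnerman [14]. Related accelerations are studied in [15], [16]. Our use of the Paley–Wiener theorem is borrowed from the Weyl calculus [17], [18].

Sections II and III give the model and the SAF. Section IV presents the expansion, Section V examines two wind models of [1], and Section VI concludes. The main proofs are in the appendices.

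## II. Itô Modeling of the System

### A. Power System Model

The state $X_t\in\mathbb R^{N_x}$ and the wind power $Z_t\in\mathbb R^{N_z}$ satisfy
$$
\dot X_t=b(X_t,Z_t),\qquad dZ^j_t=\mu_j(Z^j_t)\,dt+\sigma_j(Z^j_t)\,dW^j_t, \tag{1}
$$
with initial value $(x_0,z_0)$. The farms $Z^1,\dots,Z^{N_z}$ are independent. The linear AGC plant of [1] is $b(x,z)=\mathbf Ax+\mathbf Bu(z)+\mathbf Cz$, where $u$ is the control policy.

### B. Wind Uncertainty Model

Consider one farm and omit $j$. Let $p$ be a positive Borel PDF on an open interval $I=(z_-,z_+)$ containing $z_0$, and let $F$ be its distribution function. Let $\mu$ be Borel with $\int_I\mu p=0$. As in [1], set
$$
\rho(z)=\int_{z_-}^z\mu p,\qquad \sigma^2=2\rho/p .
$$

**Assumption 1:** For some $K\ge1$, every farm satisfies $\int_I e^{|z|^{1/K}}p(z)\,dz<\infty$ and, on $I$,
$$
|\mu|+\sigma^2\le K(1+|z|)^K,\qquad \min(F,1-F)\le K\rho. \tag{2}
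$$

The second inequality expresses confinement. It is automatic for the drift $\mu(z)=-(z-\bar z)$ used in [1], where $\bar z$ is the mean of $p$. Indeed, for $z\le\bar z$,
$$
\rho(z)=F(z)\,\mathbb E_p[\bar z-Z\mid Z\le z]\ge F(z)\,\mathbb E_p[\bar z-Z\mid Z\le \bar z],
$$
and the other side is symmetric. Hence Assumption 1 covers the Gaussian, beta, gamma and Laplace models of [1] for all parameter values. With this drift it also covers every PDF on a bounded interval with a positive lower bound, such as a histogram without empty bins.

Introduce the scale coordinate $y(z)=\int_{z_0}^z1/\rho$, and let $m$ be the image of $p\,dz$ under this map. It is an atomless probability measure on $\mathbb R$. The inverse $z(y)$ is extended by constants beyond any finite end of $y(I)$. Functions of $z$ are also regarded as functions of $y$.

We take $Z$ to be the diffusion with this scale and speed measure, reflected instantaneously at accessible endpoints. It is a weak solution of its equation in (1). Write $Y_t=y(Z_t)$. Let $\mathcal D$ consist of the functions $f\in C^1(\mathbb R)$ such that
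$$
f'(y)=\int_{-\infty}^y Lf\,dm
$$
for a bounded Borel function $Lf$ with $\int Lf\,dm=0$. Since $\rho$ vanishes at both ends of $I$, every $C_c^2(\mathbb R)$ function $c$ of $z$ belongs to $\mathcal D$, with $Lc=\mu c_z+\frac12\sigma^2c_{zz}$.

We use two standard facts about such diffusions [19].

- **(F1)** For $f\in\mathcal D$, the process $f(Y_t)-\int_0^tLf(Y_s)\,ds$ is a continuous local martingale.
- **(F2)** For $t>0$, the law of $Z_t$ has a positive density on $I$. This law converges weakly to $p$ as $t\to\infty$.

## III. Stochastic Assessment Functions

### A. Costs

Fix a horizon $T$. For $t\le T$, the SAF is
$$
v(t,x_0,z_0)=\mathbb E\Big[\int_0^t\alpha(X_s,Z_s)\,ds+\beta(X_t,Z_t)\Big].
$$
Any dependence on the policy is absorbed into $\alpha$ and $\beta$.

On the ball of radius $R$ about the origin, let $\|f\|_{\nu,R}$ be $\sup|f|$ plus the $\nu$-Hölder seminorm if $0<\nu\le1$. For $1<\nu\le2$, let it be $\sup|f|+\|\nabla f\|_{\nu-1,R}$.

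**Assumption 2:** The map $b$ is $K$-Lipschitz in $x$, uniformly in $z$. For some $\nu\in(0,2]$ and all $R\ge1$,
$$
\|\alpha\|_{\nu,R}+\|\beta\|_{\nu,R}+\|b\|_{\nu\vee1,R}\le KR^K .
$$

The quadratic costs and polynomial policies of [1] have $\nu=2$. Hinge penalties, saturations and dead bands are allowed with $\nu=1$.

### B. The Small-Noise Series

Let $(\widetilde X,\widetilde Z)$ solve (1) with $\sigma=0$, starting from $(x,z)$. In [1, Theorem 1 and Appendix B], the term $\widetilde v_0$ is the cost of this trajectory, and
$$
\widetilde v_{k+1}(t,x,z)=\int_0^t\Big(\tfrac12\sum_j\sigma_j^2\,\partial_{z^j}^2\widetilde v_k\Big)(t-s,\widetilde X_s,\widetilde Z_s)\,ds. \tag{3}
$$
The argument given there for $v=\sum_k\widetilde v_k$ replaces $\sigma^2$ by $\epsilon\sigma^2$ and assumes that the resulting equation is uniquely solvable for all complex $\epsilon$. For $\operatorname{Re}\epsilon<0$ that equation is ill posed. Section V shows that the conclusion also fails, so the terms themselves have to change.

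## IV. Convergent Expansion of an SAF

We freeze the wind along the deterministic trajectory. We then replace the Hessian in (3) by a three-point formula for the whole wind generator, drift included. Finally, we weight the terms.

### A. Wind Levels

Fix a small $\theta>0$. For each farm put $y_0=0$. Given $y_i\ge0$, consider the continuous nondecreasing function
$$
\Theta_i(y)=\int_{y_i}^y\frac{(\eta-y_i)(y-\eta)}{y-y_i}\,m(d\eta),\qquad \Theta_i(y_i)=0 .
$$
If $\Theta_i(\theta^{-4})\ge\theta$, let $y_{i+1}$ be the smallest solution of $\Theta_i(y)=\theta$. Otherwise $y_i$ is the last node. Construct the negative nodes symmetrically. The wind levels are $z_i=z(y_i)$.

Each cell between consecutive nodes has mass at least $\theta^5$, so the grid is finite. Let $\phi_i$ be its piecewise linear hat functions in $y$, extended by constants beyond the extreme nodes. Then
$$
\int\phi_i\phi_{i+1}\,dm=\frac{\theta}{y_{i+1}-y_i},\qquad m_i:=\int\phi_i\,dm\ge\theta^5. \tag{4}
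$$
Define
$$
(L_\theta f)_i=\sum_{k=i\pm1}r_{ik}(f_k-f_i),\qquad r_{ik}=\frac1{m_i|y_k-y_i|},
$$
omitting missing neighbors. On the product grid put $\mathcal L_\theta=\sum_jL^j_\theta$.

### B. Series Expansion

For a large integer $n$, set
$$
\tau=n^2/\log^2n,\qquad \theta=N_zT/\tau .
$$
Let $b^\theta,\alpha^\theta,\beta^\theta$ be the data mollified in $x$ only, at scale $\sqrt\theta$, by a fixed even, smooth, compactly supported PDF. This leaves a linear plant unchanged and adds a constant to a quadratic cost.

For a grid point $z$, let $\bar X$ solve $\dot{\bar X}_s=b^\theta(\bar X_s,z)$ with $\bar X_0=x$. Our DAFs are
$$
\begin{aligned}
\bar v_0(t,x,z)&=\int_0^t\alpha^\theta(\bar X_s,z)\,ds+\beta^\theta(\bar X_t,z),\\
\bar v_{k+1}(t,x,z)&=\int_0^t(\mathcal L_\theta\bar v_k)(t-s,\bar X_s,z)\,ds .
\end{aligned}\tag{5}
$$

Let $D$ be the difference of two independent Poisson variables of mean $\tau/4$, and let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Put
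$$
P_n(\lambda)=\sum_{|d|<n}\Pr(D=d)\,\mathsf T_{|d|}(1-2\lambda/\tau).
$$
The weights are $\omega_{n,0}=1$ and $\omega_{n,k+1}=(-1)^kP_n^{(k)}(0)$ for $0\le k<n$. They depend only on $n$ and $k$. The $n$th-order expansion is
$$
V_n=\sum_{k=0}^n\omega_{n,k}\,\bar v_k(t,x_0,z_0).
$$

**Theorem 1:** Let the farms be independent, and let Assumptions 1 and 2 hold. There are constants $C$ and $n_0$ such that, for $n\ge n_0$ and $t\le T$,
$$
|v(t,x_0,z_0)-V_n|\le\varepsilon_n:=C\,n^{-\nu}\log^Cn . \tag{6}
$$
In particular,
$$
v=V_{n_0}+\sum_{n>n_0}(V_n-V_{n-1})
$$
is a convergent series of finite linear combinations of DAFs. It converges absolutely if $\nu>1$.

The constants depend only on $\nu$, $K$, $T$, the dimensions, the wind models, the mollifier, and a compact subset of $\mathbb R^{N_x}\times\prod_jI_j$ containing $(x_0,z_0)$.

The proof is given in Appendices A and B.

### C. Objective Function and Constraints

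**Corollary 1:** Consider the linear plant with independent farms satisfying Assumption 1. Let $\mathcal U$ be a set of policies for which Assumption 2 holds with common $\nu$ and $K$, and let $n$ be large.

1. If $u_n$ minimizes $V_n$ over $\mathcal U$, then $v(u_n)\le\inf_{\mathcal U}v+2\varepsilon_n$.
2. If $\mathcal U$ is convex and the costs are jointly convex in the state and the control, then $V_n$ is uniformly within $e^{-\frac14\log^2n}$ of a convex function on $\mathcal U$.

*Proof:* Part 1 follows because (6) is uniform in $u$. For part 2, Lemma 6 shows that $V_n$ is this close to the expected mollified cost under a Markov chain whose law does not depend on $u$. Along each chain path, the state and the control are affine in $u$. Mollification and expectation preserve convexity. $\square$

**Remark 1:** Theorem 1 also bounds violation probabilities. Let $b$ and a constraint function $g$ satisfy the bounds of Assumption 2 with $\nu=2$. Choose a smooth $\chi$ with $1_{(0,\infty)}\le\chi\le1_{(-1,\infty)}$. For $0<\eta\le1$, take $\alpha=0$ and $\beta=\chi(g/\eta)$. Applying (6) to $\eta^2\beta$ gives
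$$
\Pr\{g(X_t,Z_t)>0\}-\eta^{-2}\varepsilon_n\le V_n\le\Pr\{g(X_t,Z_t)>-\eta\}+\eta^{-2}\varepsilon_n .
$$

### D. Discussion of the Computational Burden

Each step of (5) reaches one node further. Therefore $V_n$ reads the costs at no more than $2n+1$ wind levels per farm. With this information, (6) is optimal up to logarithms.

**Theorem 2:** Fix a farm satisfying Assumption 1, together with $z_0\in I$, $t>0$ and $\nu\in(0,2]$. There is $c>0$ with the following property. Let $n\ge1$, and let a deterministic rule estimate $\mathbb E\beta(Z_t)$ from values and derivatives of $\beta$ at no more than $2n+1$ points, possibly chosen adaptively. Then its error is at least $cn^{-\nu}$ for some smooth $\beta$ with $\sup_R\|\beta\|_{\nu,R}\le1$.

The proof is given in Appendix C. This optimality concerns the number of wind levels, and we make no claim about running time. The product grid grows exponentially with $N_z$, the DAFs must be recomputed when $n$ changes, and cancellation in $V_n$ may require extended precision.

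## V. Case Study

We evaluate (3) exactly for two models in [1, Table I]. In both cases $\mu(z)=-z$ and $\alpha=0$, and $\beta$ is a smooth convex function of $z$.

**Proposition 1:** Let $t>0$.

1. For the Gaussian model $\sigma^2=2$, with $\beta(z)=\sqrt{1+z^2}$ and $z_0=0$, the series $\sum_k\widetilde v_k$ diverges.
2. For the Laplace model $\sigma^2=2a|z|+2a^2$ with $a>0$, $\beta(z)=z^2$ and $z_0>0$, the series terminates and its sum is strictly less than $v$. The ratio of the sum to $v$ tends to $1/2$ as $t\to\infty$.
3. A shifted gamma model has the same terms as in part 2 and a different SAF. Hence no function of the sequence $(\widetilde v_k(t,z_0))_k$ gives the SAF for both models.

*Proof:* In the Gaussian model, induction in (3) gives
$$
\widetilde v_k(t,z)=\frac{(1-e^{-2t})^k}{2^kk!}\,\beta^{(2k)}(ze^{-t}).
$$
At $z=0$ this equals $\binom{1/2}{k}(2k-1)!!\,(1-e^{-2t})^k$, which is unbounded in $k$. This is Kovalevskaya's classical obstruction for the heat equation.

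In the Laplace model, the deterministic trajectory from $z>0$ stays positive. Thus
$$
\widetilde v_0=z^2e^{-2t},\qquad \widetilde v_1=2az(e^{-t}-e^{-2t})+a^2(1-e^{-2t}),
$$
and $\widetilde v_k=0$ for $k\ge2$. Itô's formula gives $\dot v=-2v+2a\,\mathbb E|Z_t|+2a^2$ and $\mathbb EZ_t=z_0e^{-t}$. Therefore
$$
v-\widetilde v_0-\widetilde v_1=2a\int_0^te^{-2(t-s)}\big(\mathbb E|Z_s|-\mathbb EZ_s\big)\,ds,
$$
which is positive by (F2). Since $\mathbb E|Z_t|\le\sqrt v$, the differential equation keeps $v$ bounded. By (F2) and uniform integrability, $\mathbb E|Z_t|\to a$. Hence $v\to2a^2$, whereas $\widetilde v_0+\widetilde v_1\to a^2$.

Finally, take $\sigma^2=2a(z+a)$ on $(-a,\infty)$, which is a shifted gamma model of shape one. It agrees with the Laplace model on $z>0$, so its terms are the same. Its moment equation has $\mathbb EZ_t$ in place of $\mathbb E|Z_t|$, so its SAF equals $\widetilde v_0+\widetilde v_1$. $\square$

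Theorem 1 applies to all three examples with $\nu=2$.

## VI. Conclusion

The small-noise series does not represent an SAF in general, even for a quadratic cost. Under Assumptions 1 and 2, a weighted three-point recursion does, at a rate that is optimal up to logarithms for the number of wind levels used. The wind coefficients need not be continuous. Correlated driving noises, unbounded horizons and the removal of the logarithms are not treated here.

## Appendix A: Estimates for One Wind Farm

Throughout the proof of Theorem 1, $n$ is large and $C$ may change from line to line. We write $A\lesssim B$ for $A\le C(\log n)^CB$. Unmarked norms are supremum norms. Put $H=\theta^{-2}$, and let $\|\cdot\|_H$ be the supremum over $|y|\le H$.

Let $\bar m(y)=m(y,\infty)$ for $y\ge0$ and $\bar m(y)=m(-\infty,y)$ for $y<0$. Since $z'(y)=\rho(z(y))$ and $0<F(z_0)<1$, condition (2) gives
$$
\bar m(y)\le Cz'(y). \tag{7}
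$$

**Lemma 1:** For $h\ge2$,
$$
|z(\pm h)|\le C\log^Kh,\qquad \bar m(\pm h)\le \frac{C\log^Kh}{h},\qquad \Pr\Big(\sup_{s\le T}|Y_s|\ge h\Big)\le \frac Ch .
$$
Consequently $\sup_{s\le T}|Z_s|$ has all moments, and $|z(y)|\lesssim1$ for $|y|\le\theta^{-4}$.

*Proof:* We treat the right side. The first bound is trivial if $z_+<\infty$. Otherwise, for large $z$, Assumption 1 gives $\rho(z)=-\int_z^\infty\mu p\le Ce^{-z^{1/K}/2}$. Thus $y(z+1)\ge C^{-1}e^{z^{1/K}/2}$, which proves it. The second bound follows from (7), because $h\bar m(h)\le\int_0^h\bar m\le C(z(h)-z_0)$.

The third bound is trivial if $y(z_+)<\infty$. Otherwise choose $f\in\mathcal D$ that vanishes on $(-\infty,0]$ and has
$$
Lf=1_{(0,h)}-\frac{m(0,h)}{m(h,\infty)}1_{(h,\infty)} .
$$
Then $f\ge0$, $Lf\le1$ and $f(h)\ge(h-1)\,m(0,1)$. Stopping (F1) at the hitting time of $h$ gives $f(h)\Pr(\sup_{s\le T}Y_s\ge h)\le T$. $\square$

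Define interpolation and averaging by
$$
Jf=\sum_if_i\phi_i,\qquad (Qg)_i=\frac1{m_i}\int\phi_ig\,dm .
$$
When a grid operator acts on a function, it acts on the nodal values. By (4) and $\sum_i\phi_i=1$,
$$
QJ=1+\theta L_\theta . \tag{8}
$$
The grid was chosen to make this identity exact. The matrix $QJ$ is stochastic. It is also self-adjoint and nonnegative in $\ell^2(m_i)$, since its quadratic form is $\int|Jf|^2dm$. Hence
$$
\|L_\theta\|\le2/\theta,\qquad -1/\theta\le L_\theta\le0\ \text{ in }\ell^2(m_i). \tag{9}
$$

**Lemma 2:** For $f\in\mathcal D$,
$$
L_\theta f=QLf,\qquad \|f-Jf\|_H\le3\theta\|Lf\|. \tag{10}
$$
Moreover, there is a linear map $S$ from grid functions to $\mathcal D$ such that $S1=1$ and
$$
LSf=JL_\theta f,\qquad \|Sf-Jf\|_H\le4\theta\|L_\theta f\|,\qquad \|Sf\|_H\le9\|f\|. \tag{11}
$$

*Proof:* Since $f'(\pm\infty)=0$, integration by parts gives $\int\phi_iLf\,dm=-\int\phi_i'f'\,dy=m_i(L_\theta f)_i$.

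On a cell, $(f-Jf)(y)=-\int G(y,\eta)Lf(\eta)\,m(d\eta)$, where $G$ is the Dirichlet Green function of $-d^2/dy^2$ on that cell. Here $0\le G(y,\eta)\le G(\eta,\eta)$, and $\int G(\eta,\eta)\,m(d\eta)=\theta$ by construction.

If $y_i$ is the last node and $y_i\le y\le H$, then
$$
(f-Jf)(y)=-\int_{y_i}^\infty(y\wedge\eta-y_i)\,Lf(\eta)\,m(d\eta).
$$
Split the integral at $\theta^{-4}/2$. By the stopping rule and Lemma 1, the kernel has integral at most
$$
2\Theta_i(\theta^{-4})+H\,\bar m(\theta^{-4}/2)\le3\theta .
$$
The left end is symmetric. This proves (10).

For a grid function $f$ we have $\int JL_\theta f\,dm=\sum_im_i(L_\theta f)_i=0$. Hence $LSf=JL_\theta f$ defines $Sf\in\mathcal D$ up to a constant. By (10) and (8),
$$
L_\theta Sf=QJL_\theta f=L_\theta(f+\theta L_\theta f).
$$
The kernel of $L_\theta$ consists of the constants. We may therefore normalize $Sf$ to have nodal values $f+\theta L_\theta f$. The bounds in (11) now follow from (10) and (9). $\square$

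**Lemma 3:** Let $f$ be a grid function, and let $c$ be a $C^2$ function of $z$ supported in $|z|\lesssim1$. With derivatives of $c$ taken in $z$,
$$
\|L_\theta(cf)\|+\theta^{-1}\|S(cf)-cSf\|_H\lesssim\|c\|_{C^1}\|L_\theta f\|+\|c\|_{C^2}\|f\| . \tag{12}
$$

*Proof:* For $i\ge0$, sum $m_k(L_\theta f)_k$ over $k>i$. The sum telescopes to $-(f_{i+1}-f_i)/(y_{i+1}-y_i)$. Also,
$$
(y_{i+1}-y_i)\sum_{k>i}m_k=\int_{y_i}^{y_{i+1}}\bar m(y)\,dy .
$$
By (7), and by symmetry for $i<0$, we obtain a discrete form of the gradient bound of Stein's method:
$$
|f_{i+1}-f_i|\le C\|L_\theta f\|\,(z_{i+1}-z_i). \tag{13}
$$

For $a\in z([-\theta^{-4},\theta^{-4}])$, let $e_a(z)=(z-a)^2$, cut off smoothly outside that range. Lemma 1 and (2) give $\|Le_a\|\lesssim1$ and $\|Lc\|\lesssim\|c\|_{C^2}$. Thus (10) yields
$$
\sum_kr_{ik}(z_k-z_i)^2=(L_\theta e_{z_i})_i\lesssim1. \tag{14}
$$
For $y\in[y_i,y_{i+1}]$ with $|y|\le H$, it also yields
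$$
\phi_i(y)\phi_{i+1}(y)(z_{i+1}-z_i)^2\le (Je_{z(y)})(y)\lesssim\theta . \tag{15}
$$
The first inequality holds because a variance is at most the mean square about any point.

The first term of (12) is bounded by using (10), (13) and (14) in the identity
$$
L_\theta(cf)_i=c_i(L_\theta f)_i+f_i(L_\theta c)_i+\sum_kr_{ik}(c_k-c_i)(f_k-f_i).
$$
On the cell $[y_i,y_{i+1}]$,
$$
\begin{aligned}
S(cf)-cSf={}&(S-J)(cf)-c\,(S-J)f+(Jc-c)Jf\\
&+\phi_i\phi_{i+1}(c_{i+1}-c_i)(f_{i+1}-f_i).
\end{aligned}
$$
Beyond the extreme nodes the last term is absent. Bound the first two terms by (11) and the estimate just proved, the third by (10), and the fourth by (13) and (15). $\square$

**Lemma 4:** We have $\int_0^T\|L_\theta e^{sL_\theta}\|\,ds\lesssim1$.

*Proof:* We use the interpolation argument of E. M. Stein [20]. Fix a node $i$ and a grid function $f$ with $\|f\|\le1$, and put $g(\zeta)=(e^{\zeta L_\theta}f)_i$. For $\zeta\ge0$ we have $|g|\le1$, because $e^{\zeta L_\theta}$ is stochastic. For $\operatorname{Re}\zeta\ge0$, (9) and (4) give $|g|\le m_i^{-1/2}\le\theta^{-5/2}$.

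The three-lines theorem in the variable $\log\zeta$ gives $|g(\zeta)|\le\theta^{-5|\arg\zeta|/\pi}$. Hence $|g|\le e^{5/\pi}$ when $|\arg\zeta|\le1/\log(1/\theta)$. Cauchy's estimate then gives $\|L_\theta e^{sL_\theta}\|\le Cs^{-1}\log(1/\theta)$. Use this bound for $s\ge\theta$, and use (9) for $s<\theta$. $\square$

## Appendix B: Proof of Theorem 1

Let $Z^\theta$ be the continuous-time Markov chain on the product grid with generator $\mathcal L_\theta$, started at $z_0$. Let $v^\theta$ be the SAF of the data $(b^\theta,\alpha^\theta,\beta^\theta)$ when $Z^\theta$ replaces $Z$. We compare $V_n$ with $v^\theta$, and then $v^\theta$ with $v$.

**Lemma 5:** Let $\Phi(\epsilon)=\sum_ka_k\epsilon^k$ be entire and satisfy $|\Phi(\epsilon)|\le Me^{\tau\max(0,-\operatorname{Re}\epsilon)}$. Then
$$
\Big|\Phi(1)-\sum_{k=0}^n\omega_{n,k}a_k\Big|\le4M\tau\,e^{-\frac12\log^2n}.
$$

*Proof:* We have $\mathbb E\cos(D\xi)=e^{-\tau(1-\cos\xi)/2}$. Hence $e^{-\lambda}=\mathbb E\,\mathsf T_{|D|}(1-2\lambda/\tau)$ for $0\le\lambda\le\tau$. Also, $\mathbb Ee^{rD}=e^{\tau(\cosh r-1)/2}\le e^{\tau r^2/2}$ for $|r|\le1$. Chernoff's bound with $r=n/\tau\le1$ gives
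$$
\sup_{0\le\lambda\le\tau}|e^{-\lambda}-P_n(\lambda)|\le\Pr(|D|\ge n)\le2e^{-\frac12\log^2n}. \tag{16}
$$

Put $\Psi(\epsilon)=(\Phi(\epsilon)-a_0)/\epsilon$. Bernstein's inequality for functions of exponential type [21] gives $|\Phi'|\le M\tau$ on the imaginary axis. Therefore $|\Psi(i\xi)|\le M\min(\tau,2/|\xi|)$, and
$$
\int_{\mathbb R}|\Psi(i\xi)|^2d\xi\le8M^2\tau .
$$
The entire function $e^{\tau\epsilon/2}\Psi(\epsilon)$ has exponential type at most $\tau/2$. By the Paley–Wiener theorem [21], it is the two-sided Laplace transform of an $L^2$ function supported in $[-\tau/2,\tau/2]$. Thus
$$
\Psi(\epsilon)=\int_0^\tau e^{-\epsilon\lambda}\psi(\lambda)\,d\lambda .
$$
Plancherel's theorem and Cauchy–Schwarz give $\|\psi\|_{L^1}\le2M\tau$. Since $a_{k+1}=\int(-\lambda)^k\psi(\lambda)\,d\lambda/k!$, the difference to be estimated equals $\int_0^\tau(e^{-\lambda}-P_n(\lambda))\psi(\lambda)\,d\lambda$. Apply (16). $\square$

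**Lemma 6:** For large $n$, $|V_n-v^\theta|\le e^{-\frac14\log^2n}$.

*Proof:* By Lemma 1, $|b^\theta(0,z)|\lesssim1$ on the grid. Consider a path from $x_0$ that follows frozen-wind trajectories, switches among grid points, and has duration at most $T$. By Gronwall's inequality, all such paths stay in a ball of radius $\lesssim1$. Cut off $\alpha^\theta$ and $\beta^\theta$ smoothly outside this ball. This changes neither $v^\theta$ nor any $\bar v_k(t,x_0,z_0)$.

Gronwall's inequality backward in time now shows that all $\bar v_k$ are supported in a common $x$-ball of radius $\lesssim1$. For fixed $n$ and $d$, iterating (5) bounds the $C^d_x$ norm of $\bar v_k$ by $C_{n,d}^{k+1}/k!$. Hence $w_\epsilon=\sum_k\epsilon^k\bar v_k$ is entire in $\epsilon$, is smooth in $x$, and solves
$$
\partial_tw_\epsilon=b^\theta\cdot\nabla_xw_\epsilon+\epsilon\mathcal L_\theta w_\epsilon+\alpha^\theta,\qquad w_\epsilon(0)=\beta^\theta . \tag{17}
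$$
Dynkin's formula gives $w_1(t,x_0,z_0)=v^\theta$.

Let $E_d(t)$ be the $L^2$ norm of $\nabla_x^dw_\epsilon(t)$ with respect to $dx$ and the product of the nodal masses. By (9), $\mathcal L_\theta$ is self-adjoint in this space, with spectrum in $[-\tau/T,0]$.

Differentiate (17) $d\le N_x$ times, and take the real part of the inner product with $\nabla^d_xw_\epsilon$. After an integration by parts, the top-order transport terms involve only $\nabla_xb^\theta$, which is bounded by $K$. The remaining derivatives of the mollified data are at most $n^C$ on the support. Thus $E_d(0)\le n^C$ and
$$
E_d'\le\Big(C+\frac\tau T\max(0,-\operatorname{Re}\epsilon)\Big)E_d+n^C\Big(1+\sum_{d'<d}E_{d'}\Big).
$$
Gronwall's inequality and induction on $d$ give $E_d(t)\le n^Ce^{(t\tau/T)\max(0,-\operatorname{Re}\epsilon)}$.

Each grid point has mass at least $\theta^{5N_z}$. Sobolev's embedding in $x$ therefore gives
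$$
|w_\epsilon(t,x_0,z_0)|\le n^Ce^{\tau\max(0,-\operatorname{Re}\epsilon)} .
$$
Lemma 5 with $M=n^C$ completes the proof. $\square$

**Lemma 7:** We have $|v-v^\theta|\lesssim\theta^{\nu/2}$.

*Proof:* Put $\delta=\sqrt\theta$ and
$$
\Lambda_1=\delta^{(\nu\wedge1)-1},\qquad \Lambda_2=\delta^{(\nu\vee1)-2},\qquad \Lambda=\Lambda_1\Lambda_2=\delta^{\nu-2}.
$$
The bound to be proved is $\theta\Lambda=\delta^\nu$.

*Step 1: Smooth data.* Mollify $b,\alpha,\beta$ in all variables at scale $\delta$ with an even kernel. Both this mollification and that of Section IV-B change $b$ by $O(\delta^{\nu\vee1})$ and the costs by $O(\delta^\nu)$, up to polynomial factors in $|x|+|z|$. Both preserve the Lipschitz constant of $b$ in $x$.

By Gronwall's inequality and $(\nu\vee1)(\nu\wedge1)=\nu$, either mollification changes the total cost along a wind path by at most $C\delta^\nu(1+\sup_s|Z_s|)^C$. By Lemma 1, the expected change is $\lesssim\delta^\nu$ for both $Z$ and $Z^\theta$. It suffices to compare the two processes for the fully mollified data.

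Next multiply $b,\alpha,\beta$ by a smooth cutoff in $z$ that equals one whenever all $|y^j|\le\theta^{-4}$. Also multiply the costs by a cutoff in $x$ that equals one on all states reachable from $x_0$ by time $T$ under such winds. Both supports can have radius $\lesssim1$. The SAF of the chain is unchanged.

Let $\varsigma$ be the first time that some $|Y^j|$ reaches $H$. Lemma 1 gives $\Pr(\varsigma\le T)\le C\theta^2$. The cost of the diffusion changes only on this event, so Cauchy–Schwarz bounds the change in its SAF by $C\theta$.

We keep the names $b,\alpha,\beta,v$ for the modified objects. On any $x$-ball of radius $\lesssim1$,
$$
\|b\|_{C^1}+\|(\alpha,\beta)\|\lesssim1,\quad \|b\|_{C^2}\lesssim\Lambda_2,\quad \|(\alpha,\beta)\|_{C^1}\lesssim\Lambda_1,\quad \|(\alpha,\beta)\|_{C^2}\lesssim\Lambda .
$$

*Step 2: Regularity on the grid.* Let $w(t,x,z)$ be the SAF of the chain for these data, and put $q=\nabla_xw$. As before, $w$ is supported in an $x$-ball of radius $\lesssim1$. Along each chain path, the variational equations give $|\nabla_xX_s|\le C$ and $|\nabla_x^2X_s|\lesssim\Lambda_2$. Hence
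$$
\|w\|\lesssim1,\qquad \|q\|\lesssim\Lambda_1,\qquad \|\nabla_xq\|\lesssim\Lambda .
$$
Moreover $\partial_tw=\mathcal L_\theta w+g$, where $g=b\cdot q+\alpha$ satisfies $\|\nabla_xg\|\lesssim\Lambda$.

The operators $L^j_\theta$ commute and generate contractions. Duhamel's formula and Lemma 4 therefore show that any solution of $\partial_tf=\mathcal L_\theta f+h$ satisfies
$$
\int_0^T\|L_\theta^jf\|\,dt\lesssim\|f(0)\|+\int_0^T\|h\|\,dt . \tag{18}
$$
Taking $f=q$ gives $\int_0^T\|L^j_\theta q\|\,dt\lesssim\Lambda$. Lemma 3, applied with the other variables fixed, then gives
$$
\|L^j_\theta\beta\|+\int_0^T\|L_\theta^jg\|\,dt\lesssim\Lambda+\Lambda_2\Lambda_1\lesssim\Lambda .
$$
Now apply Duhamel's formula and (18) to $f=L^j_\theta w$. Altogether,
$$
\sup_{t\le T}\|L^j_\theta w\|+\int_0^T\big(\|L^j_\theta q\|+\|(L^j_\theta)^2w\|\big)\,dt\lesssim\Lambda . \tag{19}
$$

*Step 3: An approximate solution for the diffusion.* Let $\mathbf S=S^1\otimes\cdots\otimes S^{N_z}$, and let $\mathbf S^{(j)}$ omit the $j$th factor. Put $U=\mathbf Sw$ and $\mathcal G=b\cdot\nabla_x+\sum_jL^j$. By (11), the residual $\mathcal R=\partial_tU-\mathcal GU-\alpha$ equals
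$$
\mathcal R=\big[\mathbf S(b\cdot q)-b\cdot\mathbf Sq\big]+\big[\mathbf S\alpha-\alpha\big]+\sum_j\mathbf S^{(j)}(S^j-J^j)L^j_\theta w .
$$

Let $\|\cdot\|_H$ now denote the supremum over $x$ and over the box where all $|y^j|\le H$. In the first bracket, move $b$ past one factor $S^j$ at a time. Each step is bounded by Lemma 3, and each remaining factor has norm at most 9. Treat the second bracket in the same way, with $f=1$ in Lemma 3. Use (11) for the sum. This gives
$$
\|\mathcal R(t)\|_H\lesssim\theta\Big(\Lambda+\sum_j\|L^j_\theta q(t)\|+\sum_j\|(L^j_\theta)^2w(t)\|\Big).
$$
The argument for $\alpha$ also applies to $U(0)-\beta=\mathbf S\beta-\beta$. Since $z_0$ is a grid point, (11) bounds $|U-w|$ there by $C\theta\sum_j\|L^j_\theta w\|$. By (19),
$$
\int_0^T\|\mathcal R(s)\|_H\,ds+\|U(0)-\beta\|_H+|U-w|(t,x_0,z_0)\lesssim\theta\Lambda . \tag{20}
$$

*Step 4: Comparison.* The function $U$ is a finite sum of products. Each product consists of a $C^1$ function of $(t,x)$ and one member of $\mathcal D$ per farm. The martingales in (F1) for different farms have zero covariation, by independence. Itô's product rule, stopped at $\kappa=\varsigma\wedge t$, therefore gives
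$$
U(t,x_0,z_0)=\mathbb E\Big[U(t-\kappa,X_\kappa,Z_\kappa)+\int_0^\kappa\big(\alpha(X_s,Z_s)+\mathcal R(t-s,X_s,Z_s)\big)ds\Big].
$$
Taking expectations is justified because all terms are bounded up to time $\kappa$.

We have $\|U\|_H+\|\alpha\|+\|\beta\|\lesssim1$ and $\Pr(\varsigma\le T)\le C\theta^2$. Together with (20), this gives
$$
|w(t,x_0,z_0)-v|\lesssim\theta\Lambda+\theta^2\lesssim\theta^{\nu/2}. \qquad\square
$$

*Proof of Theorem 1:* Lemmas 6 and 7 give $|v-V_n|\lesssim\theta^{\nu/2}+e^{-\frac14\log^2n}$. Since $\theta=N_zT\,n^{-2}\log^2n$, this is (6). The series telescopes, and its terms are $O(n^{-\nu}\log^Cn)$. The constants above depend on the data only through the quantities listed in the theorem. $\square$

## Appendix C: Proof of Theorem 2

We use Bakhvalov's fooling-function argument; see [22]. By (F2), there is $\eta\in(0,1)$ such that $\Pr(Z_t\in A)\le1/2$ whenever $A$ has Lebesgue measure at most $\eta$. Put $\ell=\eta/(18n)$, and let $\mathcal E$ be the set of points that the rule inspects when $\beta=0$.

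Convolve the indicator of $\{z:\operatorname{dist}(z,\mathcal E)>2\ell\}$ with a fixed smooth PDF rescaled to $[-\ell,\ell]$, and call the result $\chi$. It is nonnegative and vanishes near $\mathcal E$. It equals one outside a set of measure at most $6\ell(2n+1)\le\eta$. Hence $\mathbb E\chi(Z_t)\ge1/2$.

For a small constant $c_0$ independent of $n$ and $\mathcal E$, both functions $\beta_\pm=\pm c_0\ell^\nu\chi$ have Hölder norm at most one. The rule receives only zeros from either function, so it returns the same estimate for both. Their expectations differ by at least $c_0\ell^\nu$. One of the two errors is therefore at least $c_0\ell^\nu/2$. $\square$
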